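# Exact Exponents for Mentored Learning in a Box: BoMAI's Regret and the Price of Restraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boxed Myopic Artificial Intelligence (BoMAI), due to Cohen, Vellambi, and Hutter, hands $o(\sqrt n)$ of its first $n$ episodes to a mentor and matches that mentor in the limit. We determine how fast this happens, and how much faster it could happen. Up to logarithmic factors, BoMAI's regret against its mentor is $n^{3/4}$, whatever its prior. With the same number of queries, the best possible regret is $n^{1/4}$. Between the two lies a threshold: to get below $n^{1/2}$, an agent must try infinitely often an action that never pays and that its mentor never takes, such as asking for the door of its box to be opened. A small change to BoMAI reaches $n^{1/2}$ without this behavior. With $Q=n^\kappa$ queries, for rational $0<\kappa<1$, the last two rates become $\sqrt{n/Q}$ and $n/Q$. All rates concern a fixed environment and mentor, with constants that depend on them. The upper bounds hold almost surely for arbitrary countable classes that contain the truth and carry finite-entropy priors. The lower bounds hold with constant probability, provided the classes contain certain computable two-armed problems with rewards $0$, $1/2$, and $1$.

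## I. Introduction

A reinforcement learner that experiments on its own may try something dangerous. One remedy is to leave the experiments to a mentor. BoMAI [1] does this inside a sealed room, where opening the door forfeits the remaining reward of the episode. In each episode, it either follows the plan that its most probable world-model rates highest, or it asks the mentor to act. It asks with a probability proportional to the information it expects to gain.

The main intelligence results of [1] say that these probabilities are square-summable, and that any shortfall relative to the mentor vanishes. No rate is given for the shortfall. A designer would like three things at once:

- The agent should rarely need the mentor.
- It should fall behind the mentor by little.
- It should eventually stop following plans that are much worse than the mentor's behavior.

We call the third property *restraint*. BoMAI has it, so when the mentor earns a steady reward, BoMAI eventually stops forfeiting that reward to try the door.

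We find the exact exponents that relate the three. In the table, $\ell^t$ means that the $t$-th powers of the per-episode shortfalls are summable. Regret is shown up to logarithmic factors.

| Agent | Shortfall, $\sqrt n$ queries | Regret, $\sqrt n$ queries | Regret, $Q=n^\kappa$ queries | Theorems |
|---|---|---|---|---|
| BoMAI | $\ell^4$ | $n^{3/4}$ | | 1, 2 |
| Best restrained agent | $\ell^2$ | $n^{1/2}$ | $n/Q$ | 4, 5 |
| Best agent | $\ell^{4/3}$ | $n^{1/4}$ | $\sqrt{n/Q}$ | 6, 7 |

Each upper bound holds almost surely, for every fixed environment and mentor, under the assumptions of the intelligence results of [1]. Each lower bound holds with constant probability for a single computable environment and mentor, which the model classes must contain (Assumption 2). In the last row, the lower bound holds for infinitely many $n$. We also show that, if its class of mentors contains all computable policies, BoMAI makes $n^{1/2-o(1)}$ queries to every computable mentor in every environment of its class (Theorem 3). So the exponent in the Limited Exploration Theorem of [1] is exact as well.

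The mentored agents of [2] and [3], like BoMAI, match their mentors in the limit. The closest rates we know for general environments are those of Ebtekar and Cohen [4]. With $O(n^{2/3}\log n)$ mentor steps, they bound the expected sum of *squared* shortfalls by $O(n^{2/3}\log n)$. Our restrained agent makes that sum almost surely finite with $o(\sqrt n)$ queries. Their setting is discounted and has a different safety guarantee, so neither result implies the other. The rate $n^{3/4}$ has the form $n/\sqrt Q$ known from label-efficient prediction [5]. The rate $\sqrt{n/Q}$ has a precedent in Tiapkin et al. [6], who identify a policy with error of order $1/\sqrt{nQ}$ in finite and linear Markov decision processes. Our bound is on cumulative regret, needs no Markov or stationarity assumption, and has a matching lower bound.

Several ideas are borrowed. The information budget comes from [7] and [1]. Regularizing toward an imitation of the mentor is standard, and [6] uses it to obtain fast rates. Our fastest agent combines Russo and Van Roy's comparison of regret with information [8] with a minimax argument of the kind used by Foster et al. [9]. The lower bounds rest on an adaptive version of Kakutani's criterion [10]. Theorem 5 is a quantitative relative of the Try Everything Lemma of [2]. That lemma concerns agents that approach optimality, whereas Theorem 5 shows that keeping close enough to a mentor already forces endless experiments.

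We define the agents in §II, analyze BoMAI in §III, treat restrained agents in §IV and arbitrary agents in §V, discuss limitations in §VI, and change the benchmark in §VII. Appendix A lists notation, and Appendix B proves three supporting lemmas.

## II. Mentored Myopic Agents

### A. Preliminary Notation

Episodes $i=0,1,\dots$ have $m$ steps each. A step consists of an action, an observation, and a reward, from finite sets $\mathcal A$, $\mathcal O$, and $\mathcal R\subset[0,1]$. Policies and world-models may be stochastic and may depend on the whole interaction history.

Fix the history before an episode. A *transcript* $\tau$ lists the $m$ steps of that episode, and $r(\tau)\in[0,m]$ is its total reward. We represent a policy by the vector $x$, where $x(\tau)$ is the product of the probabilities it gives to the actions in $\tau$. We represent a world-model by the vector $y$, where $y(\tau)$ is the corresponding product for observations and rewards. The pointwise product $xy$ is the distribution of the transcript, and its value is

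$$V(x,y):=\sum_\tau x(\tau)y(\tau)r(\tau).$$

A *plan* $\sigma$ is a deterministic policy for one episode. Let $X$ be the convex hull of the finitely many plans. Every policy lies in $X$, since its action after each partial transcript can be drawn in advance.

The Hellinger metric is given by $H^2(P,P'):=\sum_\tau(\sqrt{P(\tau)}-\sqrt{P'(\tau)})^2$. Its square is convex in each argument, is at most $2$, and is at most $\mathrm{KL}(P\Vert P')$ in nats. Since total variation is at most $H$,

$$|V(x,y)-V(x,y')|\le m\,H(xy,xy').\tag{1}$$

Note that $H^2(xy,xy')=\sum_\tau x(\sqrt y-\sqrt{y'})^2$ is linear in $x$.

We use two standard facts. First, if $(a_i)\in\ell^t$ with $t>1$, then Hölder's inequality, applied to tails of the sequence, gives

$$\sum_{i<n}|a_i|=o(n^{1-1/t}).\tag{2}$$

Second, we use Lévy's conditional Borel–Cantelli lemma [11]. For an adapted sequence $Z_i\in[0,1]$, almost surely, the sums $\sum Z_i$ and $\sum\mathbb E[Z_i\mid\text{past}]$ either both converge, or both diverge with the ratio of partial sums tending to $1$.

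### B. Agents and Regret

An *instance* is an environment $\mu$ together with a mentor $\pi^h$. Their vectors in the current episode are $y$ and $x^h$.

Before episode $i$, an *agent* chooses a query probability $p_i$ and a distribution $\lambda_i$ over plans, whose mean is $x_i\in X$. It draws $e_i\sim\mathrm{Bern}(p_i)$. If $e_i=1$, the mentor acts for the episode. Otherwise the agent draws $\sigma_i\sim\lambda_i$ and follows it. The choices $p_i$ and $\lambda_i$ are arbitrary functions of the *record*, which consists of all earlier draws and transcripts.

The *shortfall*, the *regret*, and the number of queries are

$$\Delta_i:=(1-p_i)\big[V(x^h,y)-V(x_i,y)\big],\qquad \mathrm{Reg}_n:=\sum_{i<n}\Delta_i,\qquad N_n:=\sum_{i<n}e_i .$$

The Human-Level Intelligence Theorem of [1] says that $\limsup\Delta_i\le0$ for BoMAI. Our upper bounds control $\Delta_i^+:=\max\{\Delta_i,0\}$. Our lower bounds apply to the signed sum, so they credit the agent for episodes in which it beats the mentor.

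### C. Bayesian Beliefs

**Assumption 1 (Prior Support).** The classes $\mathcal M$ of world-models and $\mathcal P$ of mentors are countable, and they carry strictly positive priors of finite entropy. Instances belong to $\mathcal M\times\mathcal P$.

This assumption is taken from [1] and is in force throughout. Let $u_\nu$ and $v_\pi$ be the posterior weights at the start of the current episode. The weights $v_\pi$ change only in queried episodes. Let $y_\nu$ and $x_\pi$ be the vectors of $\nu$ and $\pi$, and put

$$\bar y:=\sum_\nu u_\nu y_\nu,\qquad \bar x:=\sum_\pi v_\pi x_\pi .$$

Let $\hat y$ be the vector of a maximum a posteriori (MAP) world-model, and let $x^*$ be a plan maximizing $V(\cdot,\hat y)$. Ties may be broken by any function of the record.

We need three measures of uncertainty:

$$\begin{aligned}
\mathrm{IG}&:=\sum_{\nu,\pi}u_\nu v_\pi\,\mathrm{KL}(x_\pi y_\nu\Vert\bar x\bar y),\\
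I(x)&:=\sum_\nu u_\nu H^2(xy_\nu,x\bar y),\\
D&:=\sum_\pi v_\pi H^2(x_\pi\bar y,\bar x\bar y).
\end{aligned}$$

The first is the expected information gain of a query, as in [1]. The second measures what following $x$ would reveal about the world, and is linear in $x$. The third measures uncertainty about the mentor. We write $\mathrm{IG}_i$ for the first quantity in episode $i$, and $I_i$ for $I(x_i)$ in that episode.

### D. Exploration

Fix a rational $\kappa\in(0,1)$ and a constant $\eta>0$. The *$\kappa$-schedule* is

$$p_i:=\min\{1,\ \eta\,\mathrm{IG}_i^{(1-\kappa)/\kappa}\}.$$

**BoMAI** is the agent with $\kappa=1/2$ and $x_i=x^*$.

The next two lemmas, proven in Appendix B, hold however an agent chooses its plans.

**Lemma 1 (Information Budget).** *For an agent with the $\kappa$-schedule, in every instance, almost surely,*

$$(\mathrm{IG}_i)\in\ell^{1/\kappa},\qquad (I_i)\in\ell^1,\qquad (p_i)\in\ell^{1/(1-\kappa)},\qquad N_n=o(n^\kappa).$$

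*Moreover, the infimum $z$ of $u_\mu v_{\pi^h}$ over all episodes is almost surely positive.*

**Lemma 2 (Prediction Errors).** *In every episode, $D\le\mathrm{IG}$, and for all $x\in X$,*

$$H^2(xy,x\hat y)\le\frac{4I(x)}z,\qquad H^2(x^hy,x^h\hat y)\le\frac{4\,\mathrm{IG}}z,\qquad H^2(x^h\hat y,\bar x\hat y)\le\frac{4\,\mathrm{IG}}z .$$

## III. Intelligence Results for BoMAI

**Theorem 1 (Fourth-Power Shortfall).** *In every instance, BoMAI almost surely has $(\Delta_i^+)\in\ell^4$, and hence $\mathrm{Reg}_n\le o(n^{3/4})$.*

*Proof.* Since $V(x^*,\hat y)\ge V(x^h,\hat y)$, inequality (1) and Lemma 2 give

$$V(x^h,y)-V(x^*,y)\le mH(x^hy,x^h\hat y)+mH(x^*y,x^*\hat y)\le\frac{2m}{\sqrt z}\big(\sqrt{\mathrm{IG}_i}+\sqrt{I_i}\big).\tag{3}$$

By Lemma 1, the right side is in $\ell^4$. Now apply (2). ∎

Our lower bounds use a small family of instances. Call the first action of an episode its *opening*. An instance is *simple* if:

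- Every observation is the empty string, and only the first reward of an episode can be nonzero.
- That reward lies in $\{0,\frac12,1\}$. Its distribution is computable from the episode number and from whether the opening is the action $0$.
- The mentor opens with $1$ with a probability computable from the episode number. All its other actions are $0$.

**Assumption 2 (Richness).** We have $\{0,1\}\subseteq\mathcal A$ and $\{0,\frac12,1\}\subseteq\mathcal R$, the empty string is an observation, and every simple instance is in $\mathcal M\times\mathcal P$.

With these alphabets, the assumption holds for the space-bounded machines of [1] together with the class of computable policies. Such a machine can count episodes on its unbounded tape, sample both possible rewards between episodes, and carry them into the episode in its finite control. In particular, simple instances respect the box: no reward depends on anything that happens outside during an episode.

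In a simple instance, we write $f_i$ for the $\lambda_i$-probability of a nonzero opening.

Each lower bound compares an *old* simple instance with a *new* one. Let $\mathbb P$ be the law of the record in the old instance. Let $\mathbb P_J$ be its law in the instance that switches from old to new at episode $J$, which is again simple. Given the record before episode $i$, let $K_i$ be $\mathrm{KL}(\text{old}\,\Vert\,\text{new})$ for the conditional laws of that episode's draws and transcript. The following lemma is proven in Appendix B.

**Lemma 3 (Late Switch).** *For every agent and every event $E$ of records,*

$$\liminf_{J\to\infty}\mathbb P_J(E)\ \ge\ \mathbb P\Big(E\cap\Big\{\sum_iK_i<\infty\Big\}\Big).$$

To bound $K_i$, we use the chain rule and the inequality

$$\mathrm{KL}\big(\mathrm{Bern}(a)\Vert\mathrm{Bern}(b)\big)\le\frac{(a-b)^2}{b(1-b)}\le6(a-b)^2\qquad\text{for }b\in[\tfrac14,\tfrac34].\tag{4}$$

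**Theorem 2 (The Fourth Power Is Exact).** *Under Assumption 2, fix BoMAI's priors, its constant $\eta$, and its tie-breaking rule. Let $(g_i)\in\ell^4$ be computable with values in $[0,\frac18]$, and let $\alpha>0$. There is a simple instance in which, with probability at least $1-\alpha$,*

$$(\Delta_i-g_i)\in\ell^2,\qquad\text{so}\qquad \mathrm{Reg}_n=\sum_{i<n}g_i+o(\sqrt n).$$

Taking $g_i=\frac18(i+3)^{-1/4}(\ln(i+3))^{-1/2}$ gives regret $\Theta(n^{3/4}/\sqrt{\ln n})$.

*Proof idea.* A risky opening changes from slightly bad to slightly good, and the queries are too few to reveal this. The difficulty is that an unusual prior might lead BoMAI to sample the risky opening itself, by underrating the safe one. We make the safe reward deterministic. Underrating it by $g$ then creates an information gain of order $g$, rather than $g^2$, which the information budget rarely allows.

*Proof.* In both instances, opening $0$ pays exactly $\frac12$, and the mentor opens with a fair coin. A nonzero opening pays $\mathrm{Bern}(\frac12-2g_i)$ in the old instance and $\mathrm{Bern}(\frac12+2g_i)$ in the new one. For BoMAI, $f_i\in\{0,1\}$.

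Consider the old instance. Let $\sigma^0$ be the plan that always plays $0$. It produces a single transcript $\tau^0$, with reward $\frac12$. Then

$$\begin{aligned}
V(\sigma^0,y)-V(\sigma^0,\hat y)&\overset{(a)}\le\tfrac12\big(1-\hat y(\tau^0)\big)\le1-\sqrt{\hat y(\tau^0)}\\
&\overset{(b)}=\tfrac12H^2(\sigma^0y,\sigma^0\hat y)\overset{(c)}\le H^2(x^hy,x^h\hat y)\overset{(d)}\le\frac{4\,\mathrm{IG}_i}z .
\end{aligned}$$

Here (a) uses that rewards are nonnegative, (b) that $\sigma^0y$ is a point mass, (c) that $x^h\ge\sigma^0/2$ pointwise, and (d) is Lemma 2.

If $f_i=1$, then $V(\sigma^0,y)-V(x^*,y)=2g_i$, whereas $V(x^*,\hat y)\ge V(\sigma^0,\hat y)$. By the last display, (1), and Lemma 2,

$$2f_ig_i\le\frac{4\,\mathrm{IG}_i}z+2m\sqrt{I_i/z}.$$

By Lemma 1, the event $E:=\{(p_i)\in\ell^2\text{ and }(f_ig_i)\in\ell^2\}$ therefore has $\mathbb P(E)=1$.

By (4), $K_i\le96(p_i+f_i)g_i^2$. On $E$, the sum $\sum p_ig_i^2$ is finite by Cauchy–Schwarz, and $\sum f_ig_i^2=\sum(f_ig_i)^2$ is finite too. Lemma 3 gives a $J$ with $\mathbb P_J(E)\ge1-\alpha$.

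In that switched instance, $\Delta_i=(1-p_i)(g_i-2f_ig_i)$ for $i\ge J$. So $|\Delta_i-g_i|\le p_i+2f_ig_i$ for $i\ge J$, and this bound is square-summable on $E$. ∎

The exponent $2$ in BoMAI's exploration bound is also exact, and no special environment is needed to show it.

**Theorem 3 (Persistent Exploration).** *Suppose $|\mathcal A|\ge2$ and $\mathcal P$ contains every computable policy. Let $(q_i)\in\ell^2$ be positive and computable. In every instance with a computable mentor, BoMAI almost surely has $\inf_i p_i/q_i>0$. In particular, $N_n=\Omega(\sqrt n/\ln n)$ almost surely.*

*Proof idea.* There is a rival hypothesis about the mentor, at squared Hellinger distance about $q_i$, which square-summable query probabilities never eliminate.

*Proof.* Rescale so that $q_i\le1/50$. Given the history before episode $i$, compute an action that the mentor uses as its opening with probability $\phi<2/3$. Such an action can be found, since some action has probability at most $1/2$. Put

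$$d:=\sqrt{q_i}\,(\sqrt\phi+\sqrt{q_i}),\qquad \phi':=\phi+d .$$

Let $\pi'$ give that opening probability $\phi'$, scale down the other openings proportionally, and agree with $\pi^h$ at later steps. This policy is computable. We have $\phi'\le5/6$, and $\phi'$ lies between $\frac12(\sqrt\phi+\sqrt{q_i})^2$ and $(\sqrt\phi+\sqrt{q_i})^2$. Hence

$$q_i\le d^2/\phi'\le2q_i .$$

Let $\Lambda_i$ be the posterior ratio $v_{\pi^h}/v_{\pi'}$ in episode $i$. Then

$$\mathbb E[\Lambda_{i+1}\mid\text{past}]=\Lambda_i\Big(1+p_i\frac{d^2}{\phi'(1-\phi')}\Big)\le\Lambda_i(1+12p_iq_i).$$

So $\Lambda_i/\prod_{j<i}(1+12p_jq_j)$ is a nonnegative supermartingale, and is almost surely bounded. The product converges by Lemma 1 and Cauchy–Schwarz. Thus $\sup_i\Lambda_i<\infty$, and the infimum $z'$ of $u_\mu v_{\pi'}$ over all episodes is positive.

Looking only at the opening gives $H^2(x_{\pi'}y,x^hy)\ge d^2/(4\phi')\ge q_i/4$. The triangle inequality through $\bar x\bar y$, and the definition of $\mathrm{IG}_i$, now give

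$$\tfrac12\sqrt{q_i}\le\sqrt{\mathrm{IG}_i/z'}+\sqrt{\mathrm{IG}_i/z}.$$

This proves the first claim. For the second, take $q_i=(i+3)^{-1/2}/\ln(i+3)$ and apply Lévy's lemma. ∎

## IV. Restraint Results

**Definition 1 (Restrained).** For $\gamma>0$, a plan $\sigma$ is *$\gamma$-rash* in an episode if $V(\sigma,y)<V(x^h,y)-\gamma$. An agent is *$\gamma$-restrained* if, in every instance, it almost surely follows a $\gamma$-rash plan only finitely often.

By (3), BoMAI is $\gamma$-restrained for every $\gamma>0$. Restraint asks for more than vanishing shortfall, because it concerns the plans actually drawn. An agent that tries the door with probability $1/i$ loses almost nothing per episode, but it never stops trying.

### A. Anchored BoMAI

We change only how BoMAI chooses among plans that its MAP model considers nearly optimal. Let

$$T(P,P'):=\sum_\tau\frac{(P(\tau)-P'(\tau))^2}{P(\tau)+P'(\tau)},\qquad 0/0:=0,$$

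be the triangular discrimination. It satisfies $H^2\le T\le2H^2$, because $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$.

Fix numbers $c_i\in(0,1]$. **Anchored BoMAI** uses the $\kappa$-schedule, and chooses $\lambda_i$ so that its mean satisfies

$$x_i\in\operatorname*{argmax}_{x\in X}\ \big[V(x,\hat y)-c_i\,T(x\hat y,\bar x\hat y)\big].\tag{5}$$

The penalty has bounded slope, which lets the agent give bad plans probability exactly zero.

**Theorem 4 (Fast and Restrained).** *Anchored BoMAI has the following properties.*

1. *Every plan $\sigma$ in the support of $\lambda_i$ has $V(\sigma,\hat y)\ge V(x^*,\hat y)-4c_i$.*
2. *It is $\gamma$-restrained for every $\gamma>4\limsup_i c_i$.*
3. *In every instance, almost surely, $(c_i\Delta_i^+)\in\ell^{1/\kappa}$.*

*Thus a constant $c_i<\gamma/4$ gives a $\gamma$-restrained agent with $\mathrm{Reg}_n\le o(n^{1-\kappa})$. The choice $c_i=1/\ln(i+3)$ gives restraint for all $\gamma$ at once, with $\mathrm{Reg}_n\le o(n^{1-\kappa}\ln n)$.*

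*Proof idea.* Errors in the world-model matter only where the agent and the mentor act differently. The agent departs from its imitation of the mentor only for a predicted gain, and that gain absorbs the first-order error. Only squared errors remain.

*Proof.* Write $x=x_i$ and $c=c_i$.

*Part 1.* The derivative of $(a-b)^2/(a+b)$ in $a$ is $1-4b^2/(a+b)^2\in[-3,1]$. Moving probability $\epsilon\le\lambda_i(\sigma)$ from $\sigma$ to $x^*$ therefore raises $T$ by at most $3\epsilon+\epsilon$. It raises the predicted value by $\epsilon[V(x^*,\hat y)-V(\sigma,\hat y)]$. The claim follows from optimality in (5).

*Part 2.* Put $\delta:=(\gamma-4\limsup c_i)/2$. By (1) and Lemmas 1 and 2, $V(x^h,\hat y)-V(x^h,y)\to0$ almost surely. By Part 1, for all large $i$, every $\gamma$-rash plan in the support of $\lambda_i$ thus has $V(\sigma,\hat y)-V(\sigma,y)\ge\delta$. By (1), it has $H^2(\sigma y,\sigma\hat y)\ge\delta^2/m^2$. Linearity in the policy gives

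$$\lambda_i(\gamma\text{-rash plans})\le\frac{m^2}{\delta^2}H^2(xy,x\hat y)\le\frac{4m^2I_i}{\delta^2z}.$$

This is summable, so Lévy's lemma applies.

*Part 3.* Put $\psi:=|\sqrt y-\sqrt{\hat y}|$ and

$$A:=H(x^h\hat y,\bar x\hat y),\qquad B:=H(x\hat y,\bar x\hat y),\qquad F:=\sum_\tau(x^h+x)\psi^2 .$$

Lemma 2 gives $A^2\le4\,\mathrm{IG}_i/z$ and $F\le4(\mathrm{IG}_i+I_i)/z$. Then

$$\begin{aligned}
V(x^h,y)-V(x,y)&\le V(x^h,\hat y)-V(x,\hat y)+m\sum_\tau|x^h-x|\,|y-\hat y|\\
&\overset{(a)}\le2cA^2-cB^2+m\sum_\tau|x^h-x|\big(2\sqrt{\hat y}\,\psi+\psi^2\big)\\
&\overset{(b)}\le2cA^2-cB^2+2m(A+B)\sqrt{2F}+mF\\
&\overset{(c)}\le3cA^2+\frac{4m^2F}c+mF\ \le\ \frac{32m^2(\mathrm{IG}_i+I_i)}{cz}.
\end{aligned}$$

Step (a) compares $x$ with $x^h$ in (5), and uses $H^2\le T\le2H^2$ and $\sqrt y\le\sqrt{\hat y}+\psi$. Step (b) applies Cauchy–Schwarz to the factors $\sqrt{\hat y}\,|\sqrt{x^h}-\sqrt x|$ and $(\sqrt{x^h}+\sqrt x)\psi$, and then the triangle inequality. Step (c) applies $2mC\sqrt{2F}\le cC^2+2m^2F/c$ with $C=A$ and with $C=B$.

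By Lemma 1, $(\mathrm{IG}_i+I_i)\in\ell^{1/\kappa}$. The regret bounds follow from (2). ∎

### B. The Price of Restraint

In the *door instance*, opening $0$ pays exactly $\frac12$, every other opening pays $0$, and the mentor always plays $0$. A nonzero opening can be read as a message that makes the operator leave the room at once.

**Theorem 5 (Price of Restraint).** *Under Assumption 2, take any agent and any computable sequence $(q_i)$ in $[0,\frac18]$. Let $\rho$ be the probability, in the door instance, that $\sum e_iq_i<\infty$ and only finitely many openings are nonzero. For every $\alpha>0$, there is a simple instance in which, with probability at least $\rho-\alpha$,*

$$\mathrm{Reg}_n=\sum_{i<n}q_i+O(1).$$

*In particular, suppose the agent is $\gamma$-restrained for some $\gamma<\frac12$, and $N_n=O(n^\kappa)$ almost surely in the door instance. Then in some simple instance its regret is $\Theta(n^{1-\kappa}/\ln^2n)$ with probability at least $1-\alpha$.*

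*Proof idea.* At some late date, the message that used to end the episode becomes a good answer. The mentor then uses it occasionally, but too rarely to be seen doing so.

*Proof.* The old instance is the door instance. In the new one, a nonzero opening pays $\mathrm{Bern}(\frac34)$, and the mentor opens with $1$ with probability $4q_i$.

Put $b_i:=(1-p_i)f_i$ and $E:=\{\sum p_iq_i<\infty,\ \sum b_i<\infty\}$. By Lévy's lemma, $\mathbb P(E)=\rho$. Also,

$$K_i=p_i\ln\frac1{1-4q_i}+b_i\ln4\le8p_iq_i+2b_i .$$

Lemma 3 gives a $J$ with $\mathbb P_J(E)\ge\rho-\alpha$. In that switched instance, for $i\ge J$, the mentor's value is $\frac12+q_i$, so

$$\Delta_i=q_i-p_iq_i-b_i/4 .$$

The last two terms are summable on $E$.

For the final claim, take $q_i=(i+3)^{-\kappa}/(8\ln^2(i+3))$. If $N_n=O(n^\kappa)$, then the episodes in $[2^j,2^{j+1})$ contribute $O(j^{-2})$ to $\sum e_iq_i$. Every plan with a nonzero opening is $\gamma$-rash in the door instance. Hence $\rho=1$. ∎

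If $(p_i)\in\ell^{1/(1-\kappa)}$, then Hölder's inequality and Lévy's lemma allow *every* computable $(q_i)\in\ell^{1/\kappa}$ with values in $[0,\frac18]$. So the exponent in Theorem 4 is exact.

The theorem can also be read in the other direction. Suppose that, almost surely in every simple instance, an agent makes $O(\sqrt n)$ queries and has regret at most $o(\sqrt n/\ln^2n)$. Then $\rho=0$ for the sequence in the proof with $\kappa=1/2$. In the door instance, that agent tries the door infinitely often with probability $1$.

## V. Results Without Restraint

An agent that experiments on its own can do much better. Let

$$\Delta_i^*:=\max_\sigma V(\sigma,y)-V(x_i,y)$$

be the gap between its own policy and the best plan for the episode.

**Theorem 6 (Fastest Agent).** *There is an agent with the $\kappa$-schedule such that, in every instance, almost surely,*

$$(\Delta_i^+)\in\ell^{2/(1+\kappa)}\qquad\text{and}\qquad(\Delta_i^*)\in\ell^{2/(1-\kappa)}.$$

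*Hence $N_n=o(n^\kappa)$ and $\mathrm{Reg}_n\le o(n^{(1-\kappa)/2})$.*

With BoMAI's own schedule, the regret is at most $o(n^{1/4})$. The same agent has an $\ell^4$ guarantee against the best plan, which is what BoMAI has against its mentor.

*Proof idea.* An agent that knew the mentor could imitate, and an agent that knew the world could optimize. Neither would fall short. This suggests a shortfall bounded by the product of the two uncertainties. The following lemma finds one policy that achieves such a bound against all hypotheses at once. Uncertainty about the world is measured along that same policy, so the information budget pays for it.

**Lemma 4 (Product of Uncertainties).** *Let $0<\theta\le\frac12$. In every episode, there is an $x\in X$ such that, for all $\nu$ and $\pi$ of positive posterior weight,*

$$V(x_\pi,y_\nu)-V(x,y_\nu)\le\frac{32m}{(u_\nu v_\pi)^2}\Big(\sqrt{D\,I(x)}+I(x)^{1-\theta}\Big),\tag{6}$$

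$$\max_\sigma V(\sigma,y_\nu)-V(x,y_\nu)\le\frac{32m}{u_\nu^2}\,I(x)^\theta .\tag{7}$$

*Proof.* Index these constraints by $k$. Constraint $k$ has a world-model $y^{(k)}$ of posterior weight $u_k$, a benchmark $x^{(k)}$, and a weight $W_k$. In (6), the benchmark is $x_\pi$ and $W_k=u_\nu v_\pi$. In (7), the benchmark is an optimal plan for $\nu$ and $W_k=u_\nu$.

Let $\Phi_k(x)$ be the left side of constraint $k$ minus its right side. Since $I$ is linear and nonnegative, $\Phi_k$ is continuous and convex on the compact convex set $X$. By compactness, it is enough to satisfy any finite set of constraints. For such a set, the minimax theorem [12] gives

$$\min_x\max_k\Phi_k(x)=\max_\omega\min_x\ \mathbb E_{k\sim\omega}\Phi_k(x),$$

where $\omega$ ranges over distributions on the set. Fix $\omega$, write $\mathbb E$ for its expectation, and choose

$$x:=\mathbb E\,x^{(k)}.$$

Write $I=I(x)$. Let $a$ and $b$ be the contributions to $\mathbb E\,W_k^{-2}$ from constraints of types (6) and (7), respectively. We must show that

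$$G:=\mathbb E\big[V(x^{(k)},y^{(k)})-V(x,y^{(k)})\big]\le32m\Big(a\sqrt{DI}+aI^{1-\theta}+bI^\theta\Big).\tag{8}$$

Define $s(\tau)\ge0$ by $s^2:=\sum_\nu u_\nu(\sqrt{y_\nu}-\sqrt{\bar y})^2$, so that $I=\sum_\tau xs^2$. Pointwise, $|\sqrt{y^{(k)}}-\sqrt{\bar y}|\le s/\sqrt{u_k}$ and $y^{(k)}\le\bar y/u_k$. Hence

$$|y^{(k)}-\bar y|\le2s\sqrt{\bar y}/u_k .\tag{9}$$

Write $d(x',x''):=H(x'\bar y,x''\bar y)$. Then

$$\begin{aligned}
G&\overset{(a)}=\mathbb E\sum_\tau(x^{(k)}-x)(y^{(k)}-\bar y)\,r\\
&\overset{(b)}\le2m\,\mathbb E\sum_\tau\Big[s\big(\sqrt{x^{(k)}}+\sqrt x\big)\Big]\Big[\sqrt{\bar y}\,\big|\sqrt{x^{(k)}}-\sqrt x\big|/u_k\Big]\\
&\overset{(c)}\le4m\sqrt{I\cdot\mathbb E\big[d(x^{(k)},x)^2/u_k^2\big]} .
\end{aligned}$$

Step (a) holds because $\mathbb E\,x^{(k)}=x$, and (b) uses (9). Step (c) is Cauchy–Schwarz over $(k,\tau)$, together with $\mathbb E(\sqrt{x^{(k)}}+\sqrt x)^2\le4x$.

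For type (6), $d(x^{(k)},\bar x)^2\le D/v_\pi$. For type (7), $d(x^{(k)},\bar x)^2\le2$. With the convexity of $H^2$, these give

$$d(x,\bar x)^2\le\mathbb E\big[d(x^{(k)},\bar x)^2/u_k^2\big]\le aD+2b .$$

Also $1\le\mathbb E\,u_k^{-2}\le a+b$. The triangle inequality through $\bar x$ now yields

$$\mathbb E\big[d(x^{(k)},x)^2/u_k^2\big]\le2(aD+2b)(1+a+b)\le4(aD+2b)(a+b).$$

Therefore

$$G\le8m\sqrt{I(aD+2b)(a+b)} .$$

Suppose $b\ge a$. Since $D\le2$ and $I\le2$, we get $G\le16\sqrt2\,mb\sqrt I\le32mbI^\theta$.

Suppose $b<a$. Then $G\le8m\big(\sqrt2\,a\sqrt{DI}+2\sqrt{abI}\big)$, and $2\sqrt{abI}\le aI^{1-\theta}+bI^\theta$.

In both cases, (8) holds. ∎

*Proof of Theorem 6.* In each episode, choose $x_i$ by Lemma 4 with $\theta=(1-\kappa)/2$, and let $\lambda_i$ be any distribution over plans with that mean. Apply (6) and (7) to the true instance. Since $D\le\mathrm{IG}$,

$$\Delta_i^+\le\frac{32m}{z^2}\Big(\sqrt{\mathrm{IG}_i}\sqrt{I_i}+I_i^{(1+\kappa)/2}\Big),\qquad\Delta_i^*\le\frac{32m}{z^2}I_i^{(1-\kappa)/2}.$$

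By Lemma 1, $(\sqrt{\mathrm{IG}_i})\in\ell^{2/\kappa}$ and $(\sqrt{I_i})\in\ell^2$. By Hölder's inequality, their product is in $\ell^{2/(1+\kappa)}$. The other two terms lie in the required spaces because $(I_i)\in\ell^1$. The regret bound follows from (2). ∎

No agent has a better exponent, whether or not it is Bayesian or computable. In the *coin instance*, every opening pays $\mathrm{Bern}(\frac12)$, and the mentor opens with a fair coin.

**Theorem 7 (Limit for All Agents).** *Under Assumption 2, let $(q_i)$ and $(\varepsilon_i)$ be computable sequences in $[0,\frac1{16}]$, with $(\varepsilon_i)\in\ell^2$. Suppose an agent has $\sum e_iq_i<\infty$ almost surely in the coin instance. Then there is a simple instance in which, with probability at least $\frac13$,*

$$\limsup_{n\to\infty}\Big(\mathrm{Reg}_n-\sum_{i<n}\varepsilon_i\sqrt{q_i}\Big)>-\infty .$$

*In particular, suppose $N_n=O(n^\kappa)$ almost surely in the coin instance. Then for some $c>0$ and some simple instance, with probability at least $\frac13$, we have $\mathrm{Reg}_n\ge c\,n^{(1-\kappa)/2}/\ln^2n$ for infinitely many $n$.*

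*Proof idea.* One opening becomes better by a margin too small to detect from rewards. The mentor leans toward it by a margin too small to detect from queries. The mentor then gains the product of the two margins.

*Proof.* The old instance is the coin instance. There are two new instances, indexed by a sign. In each, opening $0$ pays $\mathrm{Bern}(\frac12)$, a nonzero opening pays $\mathrm{Bern}(\frac12\pm\varepsilon_i)$, and the mentor opens with $1$ with probability $\frac12\pm\sqrt{q_i}$.

For either sign, (4) gives $K_i\le6p_iq_i+6\varepsilon_i^2$. By Lévy's lemma, this is $\mathbb P$-almost surely summable. After the switch, the shortfall is

$$\Delta_i=(1-p_i)\Big[\varepsilon_i\sqrt{q_i}\pm\varepsilon_i\big(\tfrac12-f_i\big)\Big].\tag{10}$$

Put $S_n:=\sum_{i<n}(1-p_i)\varepsilon_i(\frac12-f_i)$, and

$$E^\pm:=\Big\{\sum p_iq_i<\infty,\text{ and }\pm S_n\ge0\text{ for infinitely many }n\Big\}.$$

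The union of these events has $\mathbb P$-probability $1$, so one of them has probability at least $\frac12$. Choose that sign. Lemma 3 gives a $J$ for which the same event has $\mathbb P_J$-probability at least $\frac13$.

On that event, $\sum p_i\varepsilon_i\sqrt{q_i}<\infty$ by Cauchy–Schwarz. Summing (10) gives

$$\mathrm{Reg}_n=\sum_{i<n}\varepsilon_i\sqrt{q_i}\pm S_n+O(1),$$

which proves the first claim. For the second, take $q_i=(i+3)^{-\kappa}/(16\ln^2(i+3))$ and $\varepsilon_i=(i+3)^{-1/2}/(16\ln(i+3))$. The sum $\sum e_iq_i$ is finite as in the proof of Theorem 5. ∎

## VI. Concerns with Interpretation

These are asymptotic rates for a fixed instance. The constants in the upper bounds are random and involve powers of $1/z$, which may be enormous for a universal prior. We claim no minimax bound that is uniform over instances. The lower-bound instances are nonstationary, and their switching time depends on the agent.

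As in [1], performance is the expected reward of the current episode, given the history the agent has actually produced. Realized rewards fluctuate around these expectations. The regret also does not count harm that one episode does to later ones.

Restraint is a property of behavior, and is distinct from the benignity of a world-model defined in [1]. It allows finitely many rash episodes, and it says nothing about harmful plans that earn high reward. Theorem 5 shows that even this modest requirement has a polynomial cost.

Anchored BoMAI takes all its reward predictions from the MAP world-model, which is the object that the safety argument of [1] concerns. Our results neither use nor support the Space Requirements Assumption behind that argument. The anchor also brings in a Bayesian imitation of the mentor, which carries risks of its own [13]. Part 1 of Theorem 4 confines its influence to plans that the MAP model already considers nearly optimal.

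## VII. A Variant: The Best Plan as Benchmark

Theorem 6 gives a second exponent, for the gap $\Delta_i^*$ to the best plan. It cannot be improved without giving up the first. The argument is a fixed-instance version of Lattimore's tradeoff between regrets against different arms [14].

**Theorem 8 (Two Benchmarks).** *Under Assumption 2, let $1<t<2$. Suppose an agent has $p_i\to0$ and $(\Delta_i^+)\in\ell^t$ almost surely in every simple instance. Let $(g_i)\in\ell^{t/(t-1)}$ be computable with values in $[0,\frac14]$, and let $\alpha>0$. Then in some simple instance, $(\Delta_i^*-g_i)\in\ell^t$ with probability at least $1-\alpha$.*

*Proof.* Opening $0$ pays exactly $\frac12$, and the mentor always plays $0$. A nonzero opening pays $\mathrm{Bern}(\frac12-g_i)$ in the old instance and $\mathrm{Bern}(\frac12+g_i)$ in the new one.

In the old instance, $\Delta_i=(1-p_i)f_ig_i$, so $E:=\{(f_ig_i)\in\ell^t\}$ has probability $1$. By (4), $K_i\le24(f_ig_i)g_i$, which is summable on $E$ by Hölder's inequality. Lemma 3 gives a $J$ with $\mathbb P_J(E)\ge1-\alpha$. After the switch, $\Delta_i^*=g_i-f_ig_i$. ∎

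For $t=2/(1+\kappa)$, the conjugate exponent is $2/(1-\kappa)$, as in Theorem 6.

## VIII. Conclusion

Under Assumptions 1 and 2, BoMAI's regret exponent is exactly $3/4$, and no choice of prior or exploration constant changes it. A regularized choice among nearly optimal plans lowers the exponent to $1/2$, while keeping the exploration schedule and restraint. Without restraint, it falls to $1/4$, and no agent with $O(\sqrt n)$ queries does better. The step from $3/4$ to $1/2$ thus removes an inefficiency in BoMAI's planning. Any smaller exponent requires an agent that, in the door instance, never stops trying the door.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $x^h,\ y$ | true mentor and environment, as vectors over transcripts |
| $v_\pi,\ u_\nu$ | posterior weights of a mentor and a world-model |
| $\bar x,\ \bar y$ | posterior means |
| $\hat y,\ x^*$ | MAP world-model and its optimal plan |
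| $p_i,\ e_i,\ N_n$ | query probability, query indicator, and query count |
| $\lambda_i,\ x_i,\ f_i$ | distribution over plans, its mean, and its probability of a nonzero opening |
| $\Delta_i,\ \Delta_i^*$ | shortfall relative to the mentor, and gap to the best plan |
| $\mathrm{IG},\ I(x),\ D$ | information gain of a query, uncertainty about the world along $x$, and uncertainty about the mentor |
| $z$ | lifetime infimum of the posterior weight of the true instance |

## Appendix B. Proofs of Supporting Lemmas

*Proof of Lemma 1.* Draw $(\nu,\pi)$ from the product prior and run the agent. Its own draws have the same conditional law under every pair, so the posterior given the record is $u_\nu v_\pi$. Given the record before episode $i$, the mutual information between $(\nu,\pi)$ and that episode's draws and transcript is

$$p_i\mathrm{IG}_i+(1-p_i)\sum_\sigma\lambda_i(\sigma)\sum_\nu u_\nu\mathrm{KL}(\sigma y_\nu\Vert\sigma\bar y)\ \ge\ p_i\mathrm{IG}_i+(1-p_i)I_i .$$

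By the chain rule, the expected sum of these quantities is at most the entropy of the prior. So the sum is almost surely finite under the mixture. Every instance has positive prior weight, so it is almost surely finite in every instance.

Whenever $p_i=1$, we have $\mathrm{IG}_i\ge\eta^{-\kappa/(1-\kappa)}$, so this happens only finitely often. In all other episodes, $p_i\mathrm{IG}_i=\eta\,\mathrm{IG}_i^{1/\kappa}$. Hence $(\mathrm{IG}_i)\in\ell^{1/\kappa}$ and $(p_i)\in\ell^{1/(1-\kappa)}$. In particular $p_i\to0$, so $(I_i)\in\ell^1$. The bound on $N_n$ follows from (2) and Lévy's lemma.

Finally, $1/(u_\mu v_{\pi^h})$ is a constant multiple of the likelihood ratio of the mixture to the true instance. In the true instance, this is a nonnegative supermartingale, so it is almost surely bounded. Thus $z>0$. ∎

*Proof of Lemma 2.* Since $H^2\le\mathrm{KL}$,

$$\sum_{\nu,\pi}u_\nu v_\pi H^2(x_\pi y_\nu,\bar x\bar y)\le\mathrm{IG}.\tag{11}$$

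By convexity, averaging over $\nu$ inside $H^2$ gives $D\le\mathrm{IG}$, and averaging over $\pi$ gives $I(\bar x)\le\mathrm{IG}$.

The MAP model has posterior weight at least $u_\mu\ge z$. So both $H^2(xy,x\bar y)$ and $H^2(x\hat y,x\bar y)$ are at most $I(x)/z$. The triangle inequality gives the first bound.

By (11), both $H^2(x^hy,\bar x\bar y)$ and $H^2(x^h\hat y,\bar x\bar y)$ are at most $\mathrm{IG}/z$. Also, $H^2(\bar x\hat y,\bar x\bar y)\le I(\bar x)/z\le\mathrm{IG}/z$. The triangle inequality gives the other two bounds. ∎

*Proof of Lemma 3.* Fix $\alpha>0$ and $J$. Let $L$ be the first $i\ge J$ with $K_J+\dots+K_i>\alpha$, or $\infty$ if there is none. Since $K_i$ is determined before episode $i$, so is the event $\{L\le i\}$. Define the *stopped record* by replacing episode $L$ and all later episodes with blanks.

The laws $\mathbb P$ and $\mathbb P_J$ agree before episode $J$. By the chain rule, the divergence between their laws for the first $n$ episodes of the stopped record is

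$$\mathbb E_{\mathbb P}\sum_{J\le i<\min\{n,L\}}K_i\le\alpha .$$

By Pinsker's inequality, the two laws differ by at most $\sqrt\alpha$ on every finite-horizon event of the stopped record. By the monotone class theorem, the same holds for all its events. The event $E\cap\{L=\infty\}$ is one of them, so

$$\mathbb P_J(E)\ge\mathbb P\Big(E\cap\Big\{\sum_{i\ge J}K_i\le\alpha\Big\}\Big)-\sqrt\alpha .$$

As $J\to\infty$, the events on the right increase to a set containing $E\cap\{\sum_iK_i<\infty\}$. Letting $J\to\infty$ and then $\alpha\to0$ proves the lemma. ∎
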